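\documentclass[a4paper,12pt]{article}
\usepackage{amssymb,amsthm,amsmath}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}

\title{Uniform position and generic ranks in the integral method for nonlinear eigenvalue problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The integral method finds the $k$ eigenvalues of a holomorphic $m\times m$ matrix function inside a contour if two rank conditions hold. We determine the generic values of these ranks, for all contours at once. The nonlinearities are assumed to continue meromorphically along all paths that avoid a closed countable set. The constant and linear coefficients vary freely in an irreducible sparsity pattern, with or without symmetry. Our main theorem says that any $k$ simple eigenvalues can be carried into any other $k$ by moving the coefficients. It extends the uniform position principle for plane algebraic curves to graphs of transcendental functions. As a consequence, any $m$ eigenvectors are generically independent. If all coefficient matrices are generic, $\lceil k/m\rceil$ block rows of moments suffice, as Beyn expected. For a prescribed nonlinear part this rule can fail. When that part is meromorphic in the plane and the problem is full or symmetric, we give the correct number in terms of its Taylor coefficients. The results concern exact ranks, not condition numbers.
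\end{abstract}

\section{Introduction}
This paper deals with eigenvalue problems
\begin{equation}\label{family}
T(z)v=0,\qquad T(z)=F(z)+\sum_{j=1}^p f_j(z)T_j,\qquad f_1=1,\quad f_2=z.
\end{equation}
The functions $F:\Omega\to\C^{m,m}$ and $f_j:\Omega\to\C$ are holomorphic in a domain $\Omega\subset\C$ and are kept fixed. The matrices $T_j$ are parameters, subject to a given sparsity pattern and possibly to symmetry.

The integral method of Beyn \cite{Be}, like that of Asakura et al.\ \cite{As}, locates the eigenvalues inside a contour $\Gamma$ by means of
\[
A_q=\frac1{2\pi i}\int_\Gamma z^qT(z)^{-1}\hat V\,dz,\qquad B_0=(A_{i+j})_{i,j=0}^{K-1},
\]
where $\hat V\in\C^{m,l}$ has rank $l$. Suppose that $\Gamma$ encloses $k$ eigenvalues, all simple. Collect them in a diagonal matrix $\Lambda$, and collect their suitably normalized right and left eigenvectors in $V,W\in\C^{m,k}$. Keldysh' theorem gives $B_0=V_{[K]}W_{[K]}^H$ with
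\begin{equation}\label{factors}
V_{[K]}=\begin{pmatrix}V\\ \vdots\\ V\Lambda^{K-1}\end{pmatrix},\qquad
W_{[K]}^H=\begin{pmatrix}W^H\hat V&\cdots&\Lambda^{K-1}W^H\hat V\end{pmatrix}.
\end{equation}
By \cite[Theorems 3.1, 5.2]{Be}, the moments $A_0,\dots,A_{2K-1}$ yield a $k\times k$ matrix with exactly the enclosed eigenvalues, provided that
\begin{equation}\label{rankcond}
\rank V_{[K]}=\rank W_{[K]}=k.
\end{equation}
Eigenvectors of a nonlinear problem may be dependent, so \eqref{rankcond} is a true restriction. The algorithms in \cite{Be} rest on three expectations about typical problems:
\begin{enumerate}
\item[(E1)] For $k\le l\le m$, condition \eqref{rankcond} holds with $K=1$.
\item[(E2)] For $k>m$ and $\hat V=I$, it holds with $K=\lceil k/m\rceil$.
\item[(E3)] If $\rank B_0<Kl$, then this rank is the number $k$.
\end{enumerate}
The first two are stated there without proof. The third is the stopping test, and it decides whether eigenvalues are missed.

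For $\hat V=I$ it is known that $K=k$ always suffices \cite{Kr}, \cite[Lemma 5.1]{Be}, as does the degree for a matrix polynomial \cite{BK}. For generic full matrix polynomials, (E1) underlies the classical count of solvents \cite{FS}. If perturbations of arbitrary polynomial degree are allowed, (E1) and (E2) can be enforced on a given contour by interpolation, in the spirit of the stability theory of partial indices \cite{GK}. An application, however, prescribes its nonlinearities and its sparsity. It has finitely many parameters and often infinitely many eigenvalues, which therefore cannot be moved one at a time. We refer to \cite{GT,BEG} for surveys, to \cite{KLRSS,SN} for recent convergence results on related methods, and to \cite{DL} for a recent application that takes the rank condition as a hypothesis. We know of no earlier proof of (E2) or (E3) for all contours of a transcendental matrix problem.

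Our approach is to show that all sets of $k$ eigenvalues behave alike. Section \ref{sec2} states the two assumptions. The nonlinearities must continue meromorphically off a closed countable set, with arbitrary branching. This admits algebraic functions, exponentials, logarithms, fractional powers and Hankel functions. The sparsity pattern must contain the diagonal and be irreducible. If $F$ is single valued and irreducible, it is enough to vary diagonal matrices $T_j$.

In Section \ref{sec3} we prove that the manifold of all parameters together with $k$ distinct simple eigenvalues is connected (Theorem \ref{main}). For hyperplane sections of algebraic curves, the corresponding statement is the uniform position theorem of Harris \cite{Ha}, \cite[Ch.~III]{ACGH}. We keep his scheme of double transitivity and one transposition. The new difficulty is that eigenvalues of a transcendental problem may escape during continuation, and may do so just where two others are to be exchanged. We overcome this by a maximum principle, related to Iversen's theorem \cite{Iv}, and by using the curvature of the dual curve. For monodromy results in other settings see \cite{Ze} on generic entire functions and \cite{NC} on noncommutative rational functions. In our case the transcendental function is given, not generic.

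Section \ref{sec4} deduces (E1) for generic parameters. Section \ref{sec5} proves (E2) when $F=0$, and also (E3) if the number of eigenvalues is unbounded. We then take $p=2$ and a prescribed $F$ that is meromorphic in $\C$, with Taylor coefficients $F_j$. For full or symmetric problems we obtain the generic value
\[
\rank V_{[K]}=\min\Big\{k,\ m+\rank\,(F_{i+j+2})_{0\le i\le K-2,\ j\ge0}\Big\}.
\]
In particular, (E2) and (E3) fail for an equation with one delay and a singular nonzero delay matrix. We give a stopping rule that is generically correct in this case too. All statements refer to exact moments. We do not bound the smallest nonzero singular value of $B_0$.

\section{Structured families and their eigenvalues}\label{sec2}
Let $\mathcal E\subset\{1,\dots,m\}^2$ contain all pairs $(i,i)$. A {\it pattern space} $\cS$ consists either of all complex matrices supported in $\mathcal E$ or, for symmetric $\mathcal E$, of all such matrices with $C=C^T$. It has a basis of matrices of rank one, of the form $e_ie_j^T$ in the first case and $e_ie_i^T$, $(e_i+e_j)(e_i+e_j)^T$ in the second. A pattern or a matrix is {\it irreducible} if its directed graph is strongly connected.

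The parameter of the family \eqref{family} is $\theta=(T_1,\dots,T_p)\in\cS^p$, where $p\ge2$. We write $f=(f_1,\dots,f_p)$. Except in Theorem \ref{local}, we assume the following.
\begin{itemize}
\item[(A1)] There is a closed countable set $\Sigma\subset\C$ such that $F$ and $f$ continue meromorphically along every path in $\C\setminus\Sigma$ that starts in $\Omega$.
\item[(A2)] Either
\begin{itemize}
\item[(i)] $\cS$ is an irreducible pattern space and $F(z)\in\cS$ for all $z\in\Omega$, or
\item[(ii)] $\cS$ is the space of diagonal matrices, the continuation of $F$ is single valued, and $F(z)$ is irreducible for some $z\in\Omega$.
\end{itemize}
\end{itemize}

Let $X$ be the connected Riemann surface of all germs obtained by continuing $(F,f)$. The projection $z:X\to\C\setminus\Sigma$ is an unbranched covering with countably many sheets, and $\Omega\setminus\Sigma$ is embedded in $X$. Primes on functions denote derivatives with respect to $z$. Let $X^\circ$ be $X$ without the poles of $F$ and $f$. A meromorphic function on $X$ {\it separates the sheets} if its germs, as functions of $z$, differ at any two points of the same fibre. By continuation, it is enough to check one fibre.

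We call every zero of $\det T$ in $X^\circ$ an eigenvalue. The simple eigenvalues are the simple zeros. At such a point $T^{-1}$ has a simple pole with residue $vw^H$, and locally $v$ and $w^H$ can be chosen holomorphic in $\theta$. Put
\[
Z_k=\{(\theta,x_1,\dots,x_k):\ x_1,\dots,x_k\in X^\circ\text{ are distinct simple eigenvalues}\}.
\]
This is a complex manifold, and its projection to $\cS^p$ is locally biholomorphic. Formula \eqref{factors} defines $V_{[K]}$, $W_{[K]}^H$ and their product $B_0$ at each point of $Z_k$. A {\it contour} is a piecewise smooth simple closed curve that lies in $\Omega$ together with its interior and passes through no eigenvalue.

\begin{definition}
A subset of $\cS^p$ is {\it thin} if it is contained in a countable union of complex submanifolds of positive codimension. A property is {\it generic} if it holds outside a thin set. The family is of {\it infinite type} if $Z_k\ne\emptyset$ for all $k$.
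\end{definition}

A thin set has measure zero, and its real points have measure zero among the real parameters. Thus a generic property also holds for almost all real matrices. By stratification and the rank theorem, a holomorphic image of an analytic set of dimension less than $\dim\cS^p$ is thin. A family is of infinite type as soon as one member has infinitely many simple eigenvalues.

The next fact is known, see \cite{Sc}. We include its short proof.

\begin{lemma}\label{irred}
If $C\in\C^{m,m}$ is irreducible, then $\det(C+\diag(y_1,\dots,y_m))$ is an irreducible polynomial in $y$.
\end{lemma}
\begin{proof}
The polynomial has degree one in each variable. A proper factorization therefore splits the indices into nonempty sets $I$ and $I^c$. Comparing coefficients gives $\det C_J=\det C_{J\cap I}\det C_{J\setminus I}$ for all principal submatrices $C_J$. Let $J$ be the vertex set of a shortest directed cycle that meets both $I$ and $I^c$. Any further edge within $J$ closes a shorter cycle, so it leads backwards along an arc contained in $I$ or in $I^c$. Hence no other cycle in $J$ meets both sets. The two sides of the identity then differ, up to sign, by the nonzero product of the entries along the cycle.
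\end{proof}

Let $d(x)$ be the cofactor of the entry $(1,1)$ of $T(x)$, with $d=1$ if $m=1$. With $\eta=\det T/d$ we have
\begin{equation}\label{scalar}
\det\big(T-(\alpha+\beta z)e_1e_1^T\big)=d\,(\eta-\alpha-\beta z).
\end{equation}

\begin{lemma}\label{generic}
For generic $\theta$ the following holds.
\begin{itemize}
\item[(a)] All eigenvalues are simple and satisfy $d(x)\ne0$, and $T$ is invertible on $\Omega\cap\Sigma$.
\item[(b)] The function $\eta$ separates the sheets.
\end{itemize}
\end{lemma}
\begin{proof}
(a) At a fixed point $x$, both $\det T$ and $d$ are nonzero polynomials in $\theta$. This deals with $\Omega\cap\Sigma$ and shows that generically $d\not\equiv0$.

Split $\theta$ into the diagonal $y$ of $T_1$ and the remaining entries $\tilde\theta$. By (A2), the matrix $T(x)$ is irreducible for $(\tilde\theta,x)$ outside a proper analytic set. For these $(\tilde\theta,x)$ the equations $\det T=d=0$ define a set of codimension at least two in the variables $y$, by Lemma \ref{irred} and because $d$ has degree $m-1$. For the other $(\tilde\theta,x)$ the codimension is at least one. So $\{\det T=d=0\}$ has codimension at least two in $\cS^p\times X^\circ$.

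Where $d\ne0$, a multiple eigenvalue means $\eta=\eta'=0$. By \eqref{scalar}, these equations can be solved for the $(1,1)$ entries of $T_1$ and $T_2$, and again the codimension is two. Both sets have thin projections to $\cS^p$.

(b) A fixed fibre contains countably many pairs $x\ne\tilde x$, so we may consider one pair. After moving both points slightly, over a common value of $z$, we may assume that they lie in $X^\circ$ and that the values of $(F,f)$ differ. It suffices to show that $\eta(x)$ and $\eta(\tilde x)$ are different rational functions of $\theta$.

If $f(x)\ne f(\tilde x)$, these vectors are independent since $f_1=1$. Then $T(x)$ and $T(\tilde x)$ can be changed independently by elements of $\cS$, and the claim is clear.

Otherwise we are in case (i), and $T(\tilde x)=T(x)+E$ with a fixed $E\in\cS\setminus\{0\}$. Suppose that the rational function $C\mapsto(C^{-1})_{11}$ on $\cS$ had the period $E$. It would then be constant in the direction $E$, so that $e_1^TC^{-1}EC^{-1}e_1=0$ for all invertible $C\in\cS$. Let $J$ be the zero--one matrix of the pattern. For small $\epsilon>0$ all entries of $R=(I-\epsilon J)^{-1}$ are positive. Taking $C^{-1}=\diag(b)R\diag(a)$ gives
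\[
\sum_{i,j}R_{1i}E_{ij}R_{j1}\,a_ib_j=0
\]
for all $a,b$. In the symmetric case we must take $a=b$, but then the coefficient matrix is symmetric. In both cases $E=0$, a contradiction.
\end{proof}

\section{Continuation of eigenvalues}\label{sec3}
In the first two subsections $X'$ denotes the complement of a closed discrete subset of $X$. The given functions are meromorphic on $X$ and holomorphic on $X'$. A simple zero {\it continues} along a path of parameters if it can be followed continuously as a simple zero in $X'$, up to and including the endpoint. The continuation is unique, so distinct zeros stay distinct. By the implicit function theorem it persists, and changes little, under uniformly small changes of the path.

\subsection{Paths along which no zero escapes}
Let $\eta$ be a scalar function and $\xi=(1,z,\xi_3,\dots,\xi_n)$ a vector function. Write $t\cdot\xi=\sum_jt_j\xi_j$. For $x\in X'$ consider the affine hyperplane
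\[
H_x=\{t\in\C^n:\ t\cdot\xi(x)=\eta(x)\}.
\]

\begin{lemma}\label{tract}
Let $\cB\subset\C^n$ be an open Euclidean ball with center $t^*$, and let $G$ be a component of $\{x\in X':H_x\cap\cB\ne\emptyset\}$.
\begin{itemize}
\item[(a)] We have $\inf_{x\in G}\dist(t^*,H_x)=0$.
\item[(b)] The pairs $(t,x)\in\cB\times G$ for which $x$ is a simple zero of $\eta-t\cdot\xi$ form a path connected dense subset of $Y=\{(t,x)\in\cB\times G:t\in H_x\}$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) Suppose that the infimum is positive. Let $\epsilon$ be the radius of $\cB$ and put $g=\xi/(\eta-t^*\cdot\xi)$, so that $\dist(t^*,H_x)=1/\|g(x)\|$. Let $\hat G$ be the component of $\{x\in X:\|g(x)\|>1/\epsilon\}$ that contains $G$. Then $G=\hat G\cap X'$. Hence $g$ is bounded and holomorphic on $\hat G$, and $\|g\|=1/\epsilon$ on the boundary of $\hat G$ in $X$.

Enumerate $\Sigma\cup\{\infty\}$ as $\{a_j\}$, choose $c_j>0$ with $\sum c_j=1$, and set
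\[
\psi(z)=\sum_jc_j\log\chi(z,a_j),\qquad L(z)=\tfrac12\log(1+|z|^2),
\]
where $\chi\le1$ is the chordal distance. Since $\Sigma$ is closed, the series converges locally uniformly on $\C\setminus\Sigma$. There $\psi\le0$ and $\psi+L$ is harmonic. Moreover, $\psi$ tends to $-\infty$ at each $a_j$. For $0<\kappa<1/2$ define on $\hat G$
\[
U=(1-2\kappa)\log\|g\|+2\kappa\log\|(g_1,g_2)\|+\kappa\psi .
\]
As $g_2=zg_1$, we have $\log\|(g_1,g_2)\|=\log|g_1|+L$. Consequently
\begin{equation}\label{subh}
U-\kappa L\ \text{ is subharmonic},\qquad U\le\log\|g\|+\kappa\psi .
\end{equation}
Fix $\kappa$ so small that the finite number $M=\sup_{\hat G}U$ exceeds $\log(1/\epsilon)$.

Take $x_\nu\in\hat G$ with $U(x_\nu)\to M$. By \eqref{subh}, $\psi$ is bounded below at the points $z_\nu=z(x_\nu)$, so they stay in a compact subset of $\C\setminus\Sigma$. Since $X$ is a covering, there is a fixed $r>0$ such that each closed disc $|z-z_\nu|\le r$ lifts to a disc $\overline{\Delta}_\nu$ around $x_\nu$. The Laplacian of $L$ is positive. Hence there is a fixed $c>0$ such that $U-c|z-z_\nu|^2$ is subharmonic on $\hat G\cap\Delta_\nu$. The maximum principle yields
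\[
U(x_\nu)\le\max\{\log(1/\epsilon),\ M-cr^2\},
\]
which contradicts $U(x_\nu)\to M$.

(b) The set $Y$ is a complex manifold with coordinates $x,t_2,\dots,t_n$. Its projection onto $G$ is open and has convex fibres, so $Y$ is connected. The multiple zeros form an analytic subset. It is a proper subset, because adding a small multiple of $z-z(x)$ makes the zero $x$ simple. Its complement is therefore connected and dense.
\end{proof}

\begin{lemma}\label{paths}
Let $\Phi(\theta,x)$, with $\theta=(t^1,\dots,t^N)\in(\C^n)^N$, be a polynomial in the quantities $t^\nu\cdot\xi(x)$, of degree at most one in each, whose coefficients are functions of $x$. Let finitely many simple zeros of $\Phi(\theta_0,\cdot)$ in $X'$ be given. Among the paths starting at $\theta_0$, those along which all these zeros continue form an open dense set in the uniform topology.
\end{lemma}
\begin{proof}
Openness was noted above, so it suffices to prove density for one zero $x_0$.

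First let only one block $t=t^\nu$ vary, in a ball $\cB$ containing its initial value. We claim that $x_0$ continues along paths in $\cB$ that end arbitrarily close to the center. Write $\Phi=d_0-(t\cdot\xi)d_1$. If $d_1(x_0)=0$, then $x_0$ is a zero for all $t$, and it is simple outside a proper complex affine subspace. The claim follows in this case. If $d_1(x_0)\ne0$, remove the zeros of $d_1$ from $X'$ and apply Lemma \ref{tract} to $\eta=d_0/d_1$.

Moving the blocks in turn gives the same claim for balls in the norm $\max_\nu\|t^\nu\|$. Now let a path $\gamma$ and $\epsilon>0$ be given. Choose times $s_i$ such that $\gamma$ stays within distance less than $\epsilon/2$ of $\gamma(s_i)$ on $[s_{i-1},s_i]$. Suppose that we have reached a point within $\epsilon/2$ of $\gamma(s_{i-1})$. It lies in the $\epsilon$-ball around $\gamma(s_i)$, and inside this ball we can go on to a point within $\epsilon/2$ of $\gamma(s_i)$. The resulting path is within $2\epsilon$ of $\gamma$.
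\end{proof}

\subsection{Exchanging two zeros}
We now take $\xi=(1,z)$ and $t=(\alpha,\beta)$. Thus we intersect the graph of $\eta$ with straight lines.

\begin{theorem}\label{swap}
Let $\eta$ separate the sheets of $X$, and let $x_1,\dots,x_k\in X'$ be distinct simple zeros of $\eta-\alpha_0-\beta_0z$. Then every permutation of $x_1,\dots,x_k$ results from continuation along a loop in $\C^2$ based at $(\alpha_0,\beta_0)$.
\end{theorem}
\begin{proof}
It suffices to take $k\ge2$ and to exchange $x_1,x_2$ while the other zeros return to their places. We have $\eta''\not\equiv0$. Otherwise $\eta$ would be affine in $z$, there would be only one sheet, and there could not be two simple zeros.

\smallskip\noindent{\it Step 1: pairs.} The manifold $Y_2$ of all $(t,y_1,y_2)$ with distinct simple zeros $y_1,y_2$ is connected. Indeed, consider the part where $z(y_1)\ne z(y_2)$. There $t$ is determined by $y_1,y_2$, and this part is homeomorphic to the subset of $X'\times X'$ where
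\[
(z(y_1)-z(y_2))\prod_{i=1}^2\Big(\eta(y_1)-\eta(y_2)-\eta'(y_i)\big(z(y_1)-z(y_2)\big)\Big)\ne0 .
\]
So it is connected. It is also dense. If $z(y_1(t))=z(y_2(t))$ on an open set of parameters, then $\eta(y_1(t))=\eta(y_2(t))$ there. Since $z(y_1(t))$ is not constant, the two germs of $\eta$ would agree.

\smallskip\noindent{\it Step 2: a curve of tangents.} Choose $x^*\in X'$ with $\eta''(x^*)\ne0$, and let $t^*$ describe the tangent at $x^*$. Take a small disc $\Delta$ around $x^*$ with $\overline\Delta\subset X'$, on which $\eta'$ is injective, and then a small ball $\cB$ around $t^*$. We can arrange that for each $t\in\cB$ we have $\beta\in\eta'(\Delta)$, there is no zero on $\partial\Delta$, and there are two zeros in $\Delta$, counted with multiplicity. They coincide exactly on the curve
\[
\cC=\{t\in\cB:\alpha=\varphi(\beta)\},\qquad
\varphi(\eta'(y))=\eta(y)-z(y)\eta'(y)\quad(y\in\Delta).
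\]
Differentiation gives
\begin{equation}\label{legendre}
\varphi'(\eta'(y))=-z(y),\qquad \varphi''(\eta'(y))=-1/\eta''(y)\ne0 .
\end{equation}
At a point of $\cC$ the function $\eta-\beta z$ has a nondegenerate critical point in $\Delta$. A small circle in the variable $\alpha$ therefore exchanges the two zeros.

\smallskip\noindent{\it Step 3: another zero can reach $\cC$.} Let $\cB_1\subset\cB$ be a ball centered at a point $t_1\in\cC$. Let $x_0\notin\overline\Delta$ be a simple zero for some parameter in $\cB_1$. We show that $x_0$ continues along some path in $\cB_1$ that ends on $\cC$.

Apply Lemma \ref{tract} to $\cB_1$ and the component $G$ containing $x_0$. This component misses $\partial\Delta$ and hence $\overline\Delta$. By part (a), a sequence of lines $H_{x}$ with $x\in G$ converges to a line through $t_1$. By \eqref{legendre}, the function $\alpha-\varphi(\beta)$ does not vanish identically on any piece of a line. Hurwitz' theorem now shows that $H_x$ meets $\cC\cap\cB_1$ for all $x$ in a nonempty open subset of $G$.

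If $x$ is a simple zero at one of these intersection points, part (b) of the lemma provides the path. Otherwise the tangent at $x$ belongs to $\cC$ throughout that open set, that is,
\[
\eta(x)-z(x)\eta'(x)=\varphi(\eta'(x)).
\]
Differentiating and cancelling $\eta''$ gives $z(x)=-\varphi'(\eta'(x))$. Let $y\in\Delta$ be the point with the same tangent. Then $z(y)=z(x)$ by \eqref{legendre}, and so $\eta(y)=\eta(x)$. As this holds for an open set of points $x\notin\Delta$, it contradicts the separation of sheets.

\smallskip\noindent{\it Step 4: the loop.} By Step 1 and Lemma \ref{paths}, all $k$ zeros continue along a path to some $t_0\in\cB\setminus\cC$ in such a way that $x_1,x_2$ arrive in $\Delta$. The others then arrive outside $\overline\Delta$.

Consider the space of paths in $\cB$ that start at $t_0$ and end on $\cC$. For $i\ge3$, the paths along which the $i$-th zero continues form an open subset. This subset is dense. To see this, approximate a given path by Lemma \ref{paths}, and then append, in a short final time interval, the path from Step 3 for a small ball around the given endpoint. Thus one path to $\cC$ serves for all $i\ge3$.

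Stop this path when it first meets $\cC$. In a small ball around that point the zeros with $i\ge3$ are single valued holomorphic functions of $t$. The complement of $\cC$ in this ball is connected, and by Step 2 it contains a loop that exchanges the two zeros in $\Delta$. We go into the ball, run through this loop, and return the way we came.
\end{proof}

\subsection{The uniform position theorem}
\begin{theorem}\label{main}
Assume (A1) and (A2). If $Z_k$ is not empty, then it is connected and its projection to $\cS^p$ is open and dense.
\end{theorem}
\begin{proof}
In a basis $S_1,\dots,S_N$ of $\cS$ consisting of matrices of rank one, we have $T=F+\sum_\nu(t^\nu\cdot f)S_\nu$. Lemma \ref{paths} applies to $\Phi=\det T$. Hence every component of $Z_k$ has an open dense projection.

Any two components therefore contain tuples over a common parameter $\theta$ that satisfies Lemma \ref{generic}. All members of the two tuples are simple zeros of $\eta=\det T/d$ in $X'=X^\circ\setminus\{d=0\}$. Apply Theorem \ref{swap} to their union, with $(\alpha_0,\beta_0)=0$ and a permutation that takes the first tuple to the second. By \eqref{scalar}, the resulting loop joins the two tuples within $Z_k$.
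\end{proof}

A rank that is attained for one tuple at one parameter is thus attained or exceeded generically for every tuple. To make this precise, fix $\hat V$. Let $\rho_K$ and $\tilde\rho_K$ be the largest ranks of $V_{[K]}$ and of $W_{[K]}$ that occur on any of the manifolds $Z_k$.

\begin{corollary}\label{ranks}
Assume (A1) and (A2). For generic $\theta$, all $K\ge1$ and every set of $k$ eigenvalues,
\[
\rank V_{[K]}=\min\{k,\rho_K\},\qquad \rank W_{[K]}=\min\{k,\tilde\rho_K\}.
\]
With $r=\min\{\rho_K,\tilde\rho_K\}$ we also have $\rank B_0=\min\{k,r\}$, provided that $k\le r$ or $Z_{k+r}\ne\emptyset$.
\end{corollary}
\begin{proof}
For $j\le\rho_K$ the columns of $V_{[K]}$ are independent at some point of $Z_j$. By Theorem \ref{main}, they are dependent only on a proper analytic subset of this connected manifold. That subset has a thin projection. Taking the union over $j$ and $K$ proves the first formula, and the second follows in the same way. They imply $\rank B_0=k$ for $k\le r$.

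Let $k>r$. We need one point of $Z_k$ where $\rank B_0\ge r$. Choose a parameter that has a set $P$ of $k+r$ simple eigenvalues and satisfies the first two formulas. For $S\subset P$ let $\mu(S)$ be a fixed $r\times r$ minor of the matrix $B_0$ formed from $S$. We select the minor so that it is nonzero for some set of size $r$. The Cauchy--Binet formula gives
\[
\mu(S)=\sum_{R\subset S,\ |R|=r}\mu(R).
\]
Now use the following fact of Gottlieb \cite{Go}: if $r\le k$ and a function $\mu$ on the $r$-subsets of a set of size $k+r$ has zero sum over every $k$-subset, then $\mu=0$. For completeness, this is trivial for $r=0$. For $r\ge1$ and $x\ne y$, induction applies to $R\mapsto\mu(R\cup\{x\})-\mu(R\cup\{y\})$ on the remaining points, with $k-1$ and $r-1$. Hence $\mu$ is constant, and so it is zero.

We conclude that $\mu(S)\ne0$ for some $S$ of size $k$. Another application of Theorem \ref{main} finishes the proof.
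\end{proof}

Here and below the exceptional set may depend on $\hat V$. It does not depend on $k$, $K$ or the contour.

\section{The rank conditions for a few eigenvalues}\label{sec4}
We begin with $K=1$, where $B_0=A_0$. The matrix $\hat V$ need not be random.

\begin{theorem}\label{few}
Assume (A1) and (A2), and let $\hat V\in\C^{m,l}$ have rank $l$. For generic $\theta$ all eigenvalues are simple, and every contour with $k$ eigenvalues inside satisfies
\[
\rank V=\min\{k,m\},\qquad\rank W^H\hat V=\min\{k,l\}.
\]
Moreover, $\rank A_0=\min\{k,l\}$ if $k\le l$ or $Z_{k+l}\ne\emptyset$. For a family of infinite type this holds on every contour.
\end{theorem}
\begin{proof}
Choose distinct $\mu_1,\dots,\mu_m\in\Omega\setminus\Sigma$. Put $T_1=-s\diag(\mu_i)$, $T_2=sI$ and $T_j=0$ for $j>2$. As $s\to\infty$, the function $T/s$ tends locally uniformly to $\diag(z-\mu_i)$. For large $s$ there are thus $m$ simple eigenvalues whose right and left eigenvectors both form bases. Hence $\rho_1=m$ and $\tilde\rho_1=l$, and Corollary \ref{ranks} applies.
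\end{proof}

\begin{example}
A free linear coefficient cannot simply be omitted. Consider $T(z)=C_0+(z-a)(b-z)C_1$, which is used with a special $C_0$ in \cite[Example 4.12]{Be}. For all $C_0,C_1$, the eigenvalues $\lambda$ and $a+b-\lambda$ share an eigenvector. Irreducibility is needed as well, since two zeros of the same entry of a diagonal $T$ share an eigenvector.

The condition $Z_{k+l}\ne\emptyset$ is also sharp. For a polynomial of degree at least two with invertible leading coefficient, the residues of $T^{-1}$ add up to zero. Then $\rank A_0$ is at most the number of eigenvalues outside the contour.
\end{example}

For full matrices, the independence of $m$ eigenvectors has a local proof that needs no continuation.

\begin{theorem}\label{local}
Let $\cS=\C^{m,m}$, and let $F,f_3,\dots,f_p$ be arbitrary holomorphic functions on $\Omega$. For generic $\theta$, all eigenvalues in $\Omega$ are simple, and any $k\le m$ of them have independent right eigenvectors and independent left eigenvectors.
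\end{theorem}
\begin{proof}
Use $\Omega$ in place of $X^\circ$. The proof of Lemma \ref{generic}(a) is unchanged. By transposition it suffices to treat right eigenvectors, and we must show that they are not dependent on a whole component of $Z_k$.

Suppose otherwise, with $2\le k\le m$ minimal. On some open subset of that component any $k-1$ of the eigenvectors are independent. After a local holomorphic scaling, their only relation is $\sum_iv_i=0$. At one point choose $q\ne0$ with $q^Tv_i=0$ for all $i$. Then $y^T=q^TT^{-1}$ is holomorphic at each eigenvalue $\lambda_i$. From $y^TT=q^T$ we get $y_i:=y(\lambda_i)\ne0$ and $y_i^TT'(\lambda_i)v_i=0$.

Differentiate $T(\lambda_i)v_i=0$ in the direction of a perturbation $E(z)$, and multiply by $y_i^T$. This gives $y_i^TE(\lambda_i)v_i+q^T\dot v_i=0$. Summing over $i$, with $E=C$ and with $E=zC$ for arbitrary $C$, yields
\[
\sum_iv_iy_i^T=0,\qquad\sum_i\lambda_iv_iy_i^T=0 .
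\]
By uniqueness of the relation, both $y_i$ and $\lambda_iy_i$ are independent of $i$. This is impossible for distinct $\lambda_i$.
\end{proof}

\section{The rank conditions for many eigenvalues}\label{sec5}
\subsection{Generic coefficient matrices}
\begin{theorem}\label{many}
Let $T=\sum_{j=1}^pf_jT_j$ with $f_1=1$, $f_2=z$, let (A1) hold, and let $\cS$ be an irreducible pattern space. For generic $\theta$, every contour and every $K\ge1$ the following holds.
\begin{itemize}
\item[(a)] If $\hat V=I$, then $\rank V_{[K]}=\rank W_{[K]}=\min\{k,Km\}$. Thus \eqref{rankcond} holds exactly when $K\ge k/m$.
\item[(b)] If the family is of infinite type and $\hat V\in\C^{m,l}$ is a fixed matrix of rank $l$, then $\rank W_{[K]}=\rank B_0=\min\{k,Kl\}$.
\end{itemize}
\end{theorem}
\begin{proof}
Let $n_1\le\infty$ be the supremum, over $t\in\C^p$, of the number of simple zeros of $t\cdot f$ in $X^\circ$. We first show that
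\begin{equation}\label{bezout}
Z_k\ne\emptyset\quad\Longrightarrow\quad k\le mn_1 .
\end{equation}
Let $n_1$ be finite and attained at $t$, and let $\Delta$ be a union of small disjoint discs around the simple zeros. For some $\epsilon>0$, every $\tilde t$ with $\|\tilde t-t\|<\epsilon$ gives one simple zero in each disc. There is no zero $x\notin\Delta$, since adding a small multiple of $z-z(x)$ would produce $n_1+1$ simple zeros. Hence $|t\cdot f|\ge\epsilon\|f\|$ on $X^\circ\setminus\Delta$. For all $\theta$ near $(t_1I,\dots,t_pI)$ there are therefore no eigenvalues outside $\Delta$, and $mn_1$ inside, counted with multiplicity. The density statement in Theorem \ref{main} gives \eqref{bezout}.

Next put $n=\min\{K,n_1\}$. On some ball of parameters $t$ there are $n$ distinct holomorphic branches $x_i(t)$ of simple zeros of $t\cdot f$. The gradient of $z(x_i(t))$ is a nonzero multiple of $f(x_i(t))$. If two of the functions $z(x_i(t))$ were identical, then $f_1=1$ would force the germs of $f$ at the two zeros to agree. This is excluded by the definition of $X$, as $F=0$. We can thus choose $t^1,\dots,t^m$ in the ball such that the numbers $z(x_i(t^a))$, $1\le i\le n$, are distinct for each $a$, and such that $t^b\cdot f(x_i(t^a))\ne0$ for $b\ne a$.

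The member $\diag(t^1\cdot f,\dots,t^m\cdot f)$ of the family has these $mn$ points as simple eigenvalues. Up to permutations and scaling, its matrix $V_{[K]}$ is a direct sum of $m$ Vandermonde matrices of rank $n$. The same is true of $W_{[K]}$ when $\hat V=I$. Together with \eqref{bezout} this gives $\rho_K=\tilde\rho_K=m\min\{K,n_1\}$. Corollary \ref{ranks} and \eqref{bezout} now prove (a).

For infinite type, $n_1=\infty$. The rows of $W_{[K]}^H$ in the above example then span the whole space when $\hat V=I$. So $\tilde\rho_K=Kl$ for every $\hat V$ of rank $l$, and (b) follows.
\end{proof}

\begin{remark}
By Picard's theorem and the diagonal example, the family is of infinite type if one $f_j$ is transcendental and meromorphic in $\C$. For $\cS=\C^{m,m}$ and $\hat V=I$, the ranks do not change when $T$ is multiplied by $T_2^{-1}$. By Fubini's theorem the conclusions then hold for almost all members with $T_2=I$. In particular, (E2) and (E3) hold on every contour for almost all real delay systems $\dot x=C_0x+\sum_jC_jx(t-\tau_j)$ with given positive delays. We do not know whether Theorem \ref{many}(a) remains true without (A1).
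\end{remark}

\subsection{A prescribed nonlinear part}
In applications the nonlinear terms often have low rank. We therefore keep them fixed and consider
\begin{equation}\label{fixed}
T(z)=F(z)+T_1+zT_2,\qquad F\text{ meromorphic in }\C .
\end{equation}
Here $\Sigma=\emptyset$ and $X=\C$. In addition to (A2) we assume:
\begin{itemize}
\item[(A3)] Either $\cS=\C^{m,m}$, or $F(z)$ and all matrices in $\cS$ are symmetric.
\end{itemize}
Expand $F(z)=\sum_jF_j(z-z_0)^j$ at a regular point and define
\begin{equation}\label{rK}
\begin{aligned}
r_K&=m+\rank\,(F_{i+j+2})_{0\le i\le K-2,\ j\ge0},\\
\tilde r_K&=m+\rank\,(F_{i+j+2})_{i\ge0,\ 0\le j\le K-2},
\end{aligned}
\end{equation}
so that $r_1=\tilde r_1=m$.

We need one member of the family whose ranks can be computed, and we find it by choosing $\theta$ at random. The averaging of resolvent entries in the next proof is a standard device for random operators, see \cite{AM}.

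\begin{lemma}\label{growth}
Assume \eqref{fixed}, (A2) and (A3). For almost all $\theta$, the function $T^{-1}$ is holomorphic at the poles of $F$, and
\begin{equation}\label{means}
\liminf_{n\to\infty}\ n\int_0^{2\pi}\|T(ne^{is})^{-1}\|\,ds<\infty .
\end{equation}
\end{lemma}
\begin{proof}
Let the free entries of $T_1,T_2$ be independent standard complex Gaussian variables. For such a variable $\zeta$, the constant $c_0=\sup_{a\in\C}\mathbb E|\zeta+a|^{-1}$ is finite.

Consider $R=(C+T_1)^{-1}$ for a fixed matrix $C$. In the full case, Cramer's rule shows that $R_{ij}$, as a function of $\zeta=(T_1)_{ji}$, is either zero or of the form $1/(\zeta+a)$. So $\mathbb E|R_{ij}|\le c_0$. In the symmetric case, with $C=C^T$, this argument applies to diagonal entries. For $i\ne j$, Jacobi's identity for minors gives
\[
R_{ij}^2=R_{ii}\big(R_{jj}-R^{(i)}_{jj}\big),
\]
where $R^{(i)}$ is the inverse of $C+T_1$ with row and column $i$ deleted. Hence $\mathbb E|R_{ij}|\le\frac32c_0$. In both cases $\mathbb E\|R\|\le c$, with $c$ independent of $C$.

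The matrix $T_1+zT_2$ has the distribution of $(1+|z|^2)^{1/2}T_1$. Therefore
\[
\mathbb E\|T(z)^{-1}\|\le c\,(1+|z|^2)^{-1/2}
\]
at all regular points. Fatou's lemma gives \eqref{means}. Applied to a sequence tending to a pole of $F$, it also shows that almost surely the meromorphic function $T^{-1}$ has no pole there. There are only countably many such points.
\end{proof}

\begin{theorem}\label{formula}
Assume \eqref{fixed}, (A2) and (A3), and let $\hat V=I$. For generic $(T_1,T_2)$, every contour and every $K\ge1$,
\[
\rank V_{[K]}=\min\{k,r_K\},\qquad\rank W_{[K]}=\min\{k,\tilde r_K\}.
\]
If $F$ is not rational, then $r_K$ and $\tilde r_K$ increase strictly with $K$, the family is of infinite type, and
\[
\rank B_0=\min\{k,r_K,\tilde r_K\}.
\]
\end{theorem}
\begin{proof}
Let $\mathcal U_K$ be the space of vector polynomials $u$ of degree at most $K-2$ for which $u^TF$ is a polynomial of degree at most $K-1$. For $u=\sum_{i=0}^{K-2}u_i(z-z_0)^{K-2-i}$ the condition reads $\sum_iu_i^TF_{i+j+2}=0$ for all $j\ge0$. Hence
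\begin{equation}\label{dimU}
\dim\mathcal U_K=Km-r_K .
\end{equation}
For a parameter with $\det T\not\equiv0$, let $\mathcal Q_K$ be the space of vector polynomials $q$ of degree at most $K-1$ with $q(\lambda)^Tv=0$ for all simple eigenpairs $(\lambda,v)$. It is the annihilator of all the columns that can occur in $V_{[K]}$ for this parameter. These columns therefore span a space of dimension $Km-\dim\mathcal Q_K$. The map $u\mapsto T^Tu$ embeds $\mathcal U_K$ in $\mathcal Q_K$, and \eqref{dimU} gives $\rho_K\le r_K$.

Now take a parameter that satisfies Lemmas \ref{generic} and \ref{growth}, and let $q\in\mathcal Q_K$. All poles of $T^{-1}$ are simple eigenvalues, with residues $vw^H$. Thus $u^T=q^TT^{-1}$ is entire. By \eqref{means}, its mean modulus on a sequence of circles of radii $n\to\infty$ is $O(n^{K-2})$. Cauchy's formula shows that $u$ is a polynomial of degree at most $K-2$, and is zero if $K=1$. So $u\in\mathcal U_K$, the embedding is onto, and $\rho_K=r_K$. Transposition gives $\tilde\rho_K=\tilde r_K$.

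For the same parameter, the coefficient of $z^K$ embeds $\mathcal Q_{K+1}/\mathcal Q_K$ in $\C^m$. If $r_{K+1}=r_K$, this quotient has dimension $m$. Then there are matrix polynomials $Q,U$ with $Q=T^TU$ and $Q$ monic. It follows that $\det U\not\equiv0$ and that $T$ is rational. For nonrational $F$ the sequence $r_K$ therefore increases strictly, and so does $\tilde r_K$. In particular this parameter has infinitely many eigenvalues. Corollary \ref{ranks} gives all three formulas.
\end{proof}

\subsection{Examples and consequences}
\begin{example}\label{delay}
Let $T(z)=T_1+zT_2+e^{-\tau z}C$ with $\tau>0$, generic full $T_1,T_2$, and a fixed matrix $C$ of rank $\varrho\ge1$. Then $\mathcal U_K$ is given by $u^TC=0$, so that
\[
r_K=\tilde r_K=m+(K-1)\varrho .
\]
For $k>m$, the smallest $K$ that satisfies \eqref{rankcond} is
\[
K=1+\left\lceil\frac{k-m}{\varrho}\right\rceil .
\]
This equals $\lceil k/m\rceil$ for invertible $C$, but it is $k-m+1$ for a delay term of rank one. If $\varrho<m$ and $k>m+\varrho$, then $K=2$ gives $\rank B_0=m+\varrho<2m$. The test (E3) accepts this value although further eigenvalues lie inside the contour.
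\end{example}

\begin{example}
The finite element problem in \cite[Example 4.11]{Be} is symmetric and tridiagonal, with nonlinear term $(1-z)^{-1}e_me_m^T$. Here $r_1=m$ and $r_K=m+1$ for $K\ge2$. Case (A2)(ii) applies. After almost every real perturbation of the diagonals of the stiffness and mass matrices, any $m$ eigenvectors are independent.
\end{example}

The failure in Example \ref{delay} can be repaired without computing \eqref{rK}. One compares the ranks for consecutive values of $K$, as is common in realization theory.

\begin{corollary}
Assume the setting of Theorem \ref{many}(b), or that of Theorem \ref{formula} with nonrational $F$. For generic $\theta$ and every contour, $B_0$ has the same rank for $K$ and $K+1$ if and only if \eqref{rankcond} holds for $K$. This happens for some finite $K$, and the common rank is then $k$.
\end{corollary}
\begin{proof}
In both settings $\rank B_0=\min\{k,s_K\}$ for a strictly increasing sequence of integers $s_K$, and \eqref{rankcond} is equivalent to $k\le s_K$.
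\end{proof}

In these settings the integral method with exact moments and this stopping rule thus returns all eigenvalues inside every contour of a generic problem.

Finally, Theorem \ref{main} excludes accidental relations among the eigenvalues themselves. For the exponential function, statements of the following kind are usually derived from the theorem of Ax \cite{Ax}.

\begin{corollary}
In the setting of Theorem \ref{formula} let $F$ be nonrational. For generic $(T_1,T_2)$, the eigenvalues are algebraically independent over the field generated by the entries of $T_1$ and $T_2$ over $\mathbb Q$. In particular, this applies to the solutions of $h(z)=\alpha+\beta z$ for any transcendental meromorphic function $h$ on $\C$ and generic $\alpha,\beta$.
\end{corollary}
\begin{proof}
Let $P(\theta,\lambda_1,\dots,\lambda_k)$ be a nonzero polynomial with rational coefficients. The proof of Theorem \ref{formula} shows that almost every $\theta$ has infinitely many simple eigenvalues. Choose such a $\theta$ with $P(\theta,\cdot)\not\equiv0$. This polynomial cannot vanish on a product of $k$ disjoint infinite sets. So $P$ is not identically zero on the connected manifold $Z_k$, and its zero set has a thin projection. There are countably many $P$.
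\end{proof}

\begin{thebibliography}{99}
\bibitem{AM} M.~Aizenman and S.~Molchanov. Localization at large disorder and at extreme energies: an elementary derivation. {\em Comm. Math. Phys.}, 157:245--278, 1993.

\bibitem{ACGH} E.~Arbarello, M.~Cornalba, P.~A. Griffiths, and J.~Harris. {\em Geometry of Algebraic Curves, Volume I}. Springer, 1985.

\bibitem{As} J.~Asakura, T.~Sakurai, H.~Tadano, T.~Ikegami, and K.~Kimura. A numerical method for nonlinear eigenvalue problems using contour integrals. {\em JSIAM Letters}, 1:52--55, 2009.

\bibitem{Ax} J.~Ax. On Schanuel's conjectures. {\em Ann. of Math.}, 93:252--268, 1971.

\bibitem{BK} T.~Betcke and D.~Kressner. Perturbation, extraction and refinement of invariant pairs for matrix polynomials. {\em Linear Algebra Appl.}, 435:514--536, 2011.

\bibitem{Be} W.-J. Beyn. An integral method for solving nonlinear eigenvalue problems. {\em Linear Algebra Appl.}, 436:3839--3863, 2012. Numbers refer to arXiv:1003.1580.

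\bibitem{BEG} M.~C. Brennan, M.~Embree, and S.~Gugercin. Contour integral methods for nonlinear eigenvalue problems: a systems theoretic approach. {\em SIAM Rev.}, 65:439--470, 2023.

\bibitem{DL} J.~D\"olz and J.~Lozano-Sim\'on. Multilevel Monte Carlo methods for random nonlinear eigenvalue problems. arXiv:2610.36955, 2026.

\bibitem{NC} {\em Eigenvalues of noncommutative rational functions}. Preprint, arXiv:2612.35832, 2026.

\bibitem{FS} D.~Fuchs and A.~Schwarz. Matrix Vieta theorem. {\em Amer. Math. Soc. Transl. Ser. 2}, 169:15--22, 1995.

\bibitem{GK} I.~C. Gohberg and M.~G. Krein. Systems of integral equations on a half line with kernels depending on the difference of arguments. {\em Amer. Math. Soc. Transl. Ser. 2}, 14:217--287, 1960.

\bibitem{Go} D.~H. Gottlieb. A certain class of incidence matrices. {\em Proc. Amer. Math. Soc.}, 17:1233--1237, 1966.

\bibitem{GT} S.~G\"uttel and F.~Tisseur. The nonlinear eigenvalue problem. {\em Acta Numer.}, 26:1--94, 2017.

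\bibitem{Ha} J.~Harris. The genus of space curves. {\em Math. Ann.}, 249:191--204, 1980.

\bibitem{Iv} F.~Iversen. {\em Recherches sur les fonctions inverses des fonctions m\'eromorphes}. Thesis, Helsingfors, 1914.

\bibitem{Kr} D.~Kressner. A block Newton method for nonlinear eigenvalue problems. {\em Numer. Math.}, 114:355--372, 2009.

\bibitem{KLRSS} D.~Kressner, Y.~Liu, J.~E. Roman, M.~Shao, and N.~Shao. Linear convergence of iterative contour integral-based eigensolvers for nonlinear eigenvalue problems. arXiv:2606.13357, 2026.

\bibitem{Sc} H.~Schneider. The concepts of irreducibility and full indecomposability of a matrix in the works of Frobenius, K\"onig and Markov. {\em Linear Algebra Appl.}, 18:139--162, 1977.

\bibitem{SN} N.~Shao and Y.~Nakatsukasa. Convergence analysis of a nonlinear eigensolver based on rational approximation of the resolvent. arXiv:2607.10377, 2026.

\bibitem{Ze} L.~Zelenko. Generic monodromy group of Riemann surfaces for inverses to entire functions of finite order. Preprint, 2021.
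\end{thebibliography}
\end{document}
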